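\documentclass[a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\numberwithin{equation}{section}

\begin{document}
\title{A uniform \((\log n)/n\) rate of convergence for sums and products of randomly rotated matrices and their average characteristic polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{Abstract} Let \(A\) and \(B\) be arbitrary Hermitian matrices of size \(n\geq2\) and let \(U\) be Haar unitary. It is shown that the Kolmogorov distance between the eigenvalue distribution of \(A+UBU^{\ast}\) and the free convolution of the eigenvalue distributions of \(A\) and \(B\) is at most \(C(\log n)/n\), up to an exponential tail. The constant is absolute, nothing is assumed about the spectra, and the order cannot be improved. The same is true for real symmetric matrices and orthogonal rotations. For the squared singular values of a product of \(r\) arbitrary, independently Haar-rotated square matrices the bound is \(Cr(\log n)/n\). The zeros of the average characteristic polynomials obey the same bounds. For products of real or complex Ginibre matrices this compares eigenvalues, zeros and the Fuss-Catalan distribution on the whole real line, with an additional term for rectangular factors.

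\section{Introduction}

The spectrum of a product of random matrices has two natural deterministic approximations: a free convolution, and the set of zeros of the average characteristic polynomial. Let \(X_1,\ldots,X_r\) be independent complex Ginibre matrices, where \(X_j\) has size \((n+\nu_j)\times(n+\nu_{j-1})\) with \(\nu_0=0\) and \(\nu_j\geq0\), and put \(Y_r=X_r\cdots X_1\). Neuschel \cite{Neuschel} obtained formulae of Plancherel-Rotach type for \(\E\det(z-Y_r^{\ast}Y_r)\) by a multivariate saddle point analysis, and deduced that the rescaled zeros follow the Fuss-Catalan distribution of order \(r\). His motivation was the principle that such zeros typically behave like the eigenvalues. Hardy \cite{Hardy} confirmed this principle, at the level of limiting distributions, for a class of determinantal point processes.

In this paper we ask how accurately eigenvalues, zeros and free convolution agree when the factors are arbitrary, so that neither a determinantal structure nor a limiting distribution is available. For a Hermitian matrix \(H\), let \(\mu_H\) be the normalized counting measure of its eigenvalues and \(N_H(x)\) the number of eigenvalues greater than \(x\). For a polynomial \(P\) with real zeros we define \(\mu_P\) and \(N_P(x)\) in the same way. We use the Kolmogorov distance
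\[d(\mu,\mu')=\sup_{x\in\mathbb{R}}|\mu(x,\infty)-\mu'(x,\infty)|.\]
Two cases are treated together. In the complex case a Haar matrix is uniformly distributed on the unitary group. In the real case it is uniformly distributed on the orthogonal group, and the matrices to be added or multiplied are real. The letters \(c\) and \(C\) denote positive absolute constants, which may change from line to line.

The basic model is \(H=A+UBU^{\ast}\) with a Haar matrix \(U\). Voiculescu \cite{Voiculescu} proved that \(\mu_H\) is asymptotically given by the free additive convolution \(\mu_A\boxplus\mu_B\), and quantitative versions are due to Kargin \cite{Kargin} and to Meckes and Meckes \cite{Meckes}. The closest earlier results known to us are those of Bao, Erd\H{o}s and Schnelli. They obtained the rate \(n^{-1+\epsilon}\) for matrices of bounded norm, first in the regular bulk of a limiting distribution \cite{BES1} and then up to the edges for limiting densities with power law behavior \cite{BES2}. Ding and Ji \cite{Ding} treated products under assumptions of the same kind. Such assumptions make the subordination equations stable, and the constants depend on them. Bounds with a single logarithm are known for other models, such as \(\beta\)-ensembles \cite{BMP} and Wigner matrices \cite{BLZ}. For the zeros, convergence to the free convolution is proved in \cite{AP}, \cite{AGP}, \cite{JKM} and \cite{Fujie}.

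Our main result, Theorem \ref{Sums}, removes all assumptions on the spectra and replaces \(n^{\epsilon}\) by \(\log n\). For all \(n\geq2\), all Hermitian \(A\) and \(B\), and all \(t\geq0\) it gives
\begin{equation}\label{Intro}
\mathbb{P}\left(d(\mu_H,\mu_A\boxplus\mu_B)>\frac{C\log n+t}{n}\right)\leq e^{-ct}.
\end{equation}
Atoms, hard edges, cusps and spectra spread over any number of scales are all allowed. The order \((\log n)/n\) in (\ref{Intro}) is optimal (Remark \ref{Sharp}). In Theorem \ref{Products} we deduce the corresponding bound for products of \(r\) independently rotated square matrices, with \(Cr\) in place of \(C\). Both theorems also cover the zeros. Thus, if \(P\) is the average characteristic polynomial of \(Y_r^{\ast}Y_r\) for such a product, then
\[\sup_x|N_{Y_r^{\ast}Y_r}(x)-N_P(x)|\leq Cr\log n+t\]
with probability at least \(1-e^{-ct}\). In Theorem \ref{Ginibre} we return to real and complex Ginibre matrices.

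The proof avoids the stability problem on the real axis. We reveal only a small fixed proportion of the columns of \(U\) and replace the rest of \(UBU^{\ast}\) by a free operator. A second moment estimate for a determinant shows that the counting function of this hybrid model differs from that of the free convolution by \(O(1)\). A Schur complement turns the unrevealed part into a smaller problem of the same kind. We have no control over its spectra, but none is needed, and \(O(\log n)\) steps finish the proof. Peeling off columns is reminiscent of \cite{BHNY}, and the use of the second moment of a reversed characteristic polynomial is inspired by \cite{BCG}.

\section{Auxiliary Results}

We write \(\C^{\pm}\) for the open upper and lower half-planes, \(\log\) for the principal branch, and \(\|X\|^2=n^{-1}\Tr XX^{\ast}\) for a matrix of size \(n\). First we collect the known results that we need. For the basic notions of free probability we refer to \cite{VDN}.

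\begin{theorem}\label{Known}
(a) (\cite{BV}) For probability measures on \(\mathbb{R}\) we have \(d(\mu\boxplus\rho,\mu'\boxplus\rho)\leq d(\mu,\mu')\). The same holds for the free multiplicative convolution \(\boxtimes\) on \([0,\infty)\).

(b) (Law of inertia) In a von Neumann algebra with a finite trace, the trace of the spectral projection \(1_{(0,\infty)}(h)\) of a self-adjoint element \(h\) is unchanged if \(h\) is replaced by \(g^{\ast}hg\) with \(g\) invertible.

(c) (\cite{MSS}, \cite{Walsh}) For complex matrices \(M,N\) of size \(n\) and a Haar matrix \(U\) we have
\begin{equation}\label{Pairing}
\E\det(M-UNU^{\ast})=\sum_{k=0}^n(-1)^k\binom{n}{k}^{-1}e_{n-k}(M)e_k(N),
\end{equation}
where \(e_k\) is the \(k\)-th elementary symmetric function of the eigenvalues. This expression does not vanish if the eigenvalues of \(M\) lie in \(\C^+\) and those of \(N\) in \(\C^-\cup\mathbb{R}\).

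(d) (\cite{HV}, \cite{LPR}) Let \(q(z,w)\) be a real polynomial of total degree \(n\) in which \(z^n\) has the coefficient one. If \(q(\cdot,w)\) has only real zeros for every real \(w\), then \(q(z,w)=\det(z-W-wJ)\) with real symmetric matrices \(W,J\) of size \(n\).
\end{theorem}

\begin{remark}\label{Log}
Formula (\ref{Pairing}) is usually stated for normal matrices. It holds in general, because the exterior powers of \(\C^n\) are irreducible for both groups. Under the condition on the eigenvalues in (c), the zeros \(\zeta_j\) of \(\zeta\mapsto\E\det(M-UNU^{\ast}-\zeta)\) lie in \(\C^+\). Hence
\[\mathcal{L}(M,N)=\sum_{j=1}^n\log\zeta_j\]
is a continuous logarithm of (\ref{Pairing}), equal to \(\Tr\log(M-N)\) for scalar \(M\). For Hermitian \(A,B\) the polynomial \(P(z)=\E\det(z-A-UBU^{\ast})\) has real zeros by (c). If \(x\) is real and \(P(x)\neq0\), then \(\im\mathcal{L}(M,B)\to\pi N_P(x)\) as \(M\to x-A\).
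\end{remark}

The first lemma is a saddle point form of the subordination equations, in the fixed point approach of \cite{BB}. For a compactly supported probability measure \(\rho\) on \(\C\) we put
\[G_\rho(w)=\int\frac{d\rho(t)}{w-t},\qquad f_\rho(w)=w-\frac{1}{G_\rho(w)}.\]

\begin{lemma}\label{Saddle}
Let \(\delta>0\), and let \(\alpha\) and \(\beta\) be probability measures with compact supports in \(\{\im t\geq\delta\}\) and \(\{\im t\leq-\delta\}\), respectively.

(a) The function \(f_\alpha\) maps \(\C^-\) into a bounded subset of \(\{\im t\geq\delta\}\), and \(f_\beta\) maps \(\C^+\) into a bounded subset of \(\{\im t\leq-\delta\}\). For \(\rho=\alpha\), \(w\in\C^-\) and for \(\rho=\beta\), \(w\in\C^+\) we have
\begin{equation}\label{Centre}
\int\frac{t-f_\rho(w)}{t-w}\,d\rho(t)=0,\qquad\int\left|\frac{t-f_\rho(w)}{t-w}\right|^2d\rho(t)\leq\frac{|\im f_\rho(w)|}{|\im w|}.
\end{equation}

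(b) On \(\C^-\times\C^+\) the function
\[(\sigma,\omega)\mapsto\int\log(t-\sigma)\,d\alpha(t)+\int\log(\omega-t)\,d\beta(t)-\log(\omega-\sigma)\]
has exactly one saddle point. It is determined by \(\omega=f_\alpha(\sigma)\), \(\sigma=f_\beta(\omega)\), and it is holomorphic in any parameter in which \(f_\alpha\) and \(f_\beta\) are. We denote the value at this point by \(\Lambda(\alpha,\beta)\).

(c) Let \(a,b\) be free elements of a von Neumann algebra with tracial state \(\tau\). Suppose that \(\im a\geq\delta\), \(\im b\leq-\delta\), and that \(\tau(a^k)\), \(\tau(b^k)\) are the moments of \(\alpha\), \(\beta\). Then \(\tau(\log(a-b))=\Lambda(\alpha,\beta)\), and \(\tau((a-b)^{-1})=1/(\omega-\sigma)\) at the saddle point.
\end{lemma}

\begin{proof}
(a) By symmetry it suffices to consider \(\alpha\). With \(f=f_\alpha(w)\) we have
\[\frac{\im f-\im w}{|w-f|^2}=\im G_\alpha(w)\geq(\delta-\im w)\int\frac{d\alpha(t)}{|t-w|^2}>0.\]
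The function \((t-f)/(t-w)=1-(w-f)/(w-t)\) has mean zero, so its mean square is
\[|w-f|^2\int\frac{d\alpha(t)}{|t-w|^2}-1\leq\frac{\im f-\delta}{\delta-\im w}.\]
This gives \(\im f\geq\delta\) and (\ref{Centre}). Moreover, \(f_\alpha\) is continuous on \(\C^-\cup\mathbb{R}\) and has a finite limit at infinity.

(b) The map \(f_\alpha\circ f_\beta\) sends \(\C^+\) into a compact subset of \(\C^+\). Hence it has a unique fixed point, at which its derivative has modulus less than one. The implicit function theorem gives the dependence on parameters.

(c) Replace \(a\) by \(a+w\) with \(\im w\geq0\), and shift \(\alpha\) accordingly. Both sides of the first identity are holomorphic in \(w\). Since \(\sigma\) and \(\omega-w\) stay bounded, both are \(\log w+o(1)\) as \(w\to i\infty\). The derivative of the right-hand side is \(g=1/(\omega-\sigma)\). The saddle point equations say that the Cauchy transforms of \(b\) at \(\omega\) and of \(-a\) at \(w-\sigma\) both equal \(g\), and we have \(\omega+(w-\sigma)-1/g=w\). For large \(w\), the additivity of the \(R\)-transform therefore gives \(g=\tau((w+a-b)^{-1})\). Both claims follow by analytic continuation.
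\end{proof}

The next inequality is the probabilistic input of the proof. The identity for invariant vectors used below is a Casimir identity from skew Howe duality \cite{Howe}, which we verify directly.

\begin{lemma}\label{Moment}
Let \(X,Y\) be complex diagonal matrices with \(\Tr X=\Tr Y=0\) and \(\|X\|\,\|Y\|\leq1/120\). Then, for Haar unitary as well as for Haar orthogonal \(U\),
\[\E|\det(1+XUYU^{\ast})|^2\leq3.\]
\end{lemma}

\begin{proof}
After multiplying \(X\) and \(Y\) by reciprocal constants we may assume \(\|X\|^2,\|Y\|^2\leq1/120\). Consider the exterior algebra with generators \(\psi_i^a\), \(1\leq i\leq n\), \(1\leq a\leq4\), in which the ordered monomials are orthonormal. For any matrix \(Z\) put
\[v(Z)=\exp\sum_{i,j}\left(Z_{ij}\psi_i^1\psi_j^2+\overline{Z_{ij}}\psi_i^3\psi_j^4\right).\]
Let \(\Gamma(U)\) be the unitary automorphism acting by \(U\) on \(\psi^1,\psi^4\) and by \(\overline{U}\) on \(\psi^2,\psi^3\). Then \(\Gamma(U)v(Z)=v(UZU^{\ast})\), and the Cauchy-Binet formula gives \(\langle v(Z),v(X^{\ast})\rangle=|\det(1+XZ)|^2\). Let \(\Pi\) be the orthogonal projection onto the vectors which are invariant under the orthogonal group. In both cases \(\E\Gamma(U)\) is an orthogonal projection onto a subspace of the range of \(\Pi\). So the expectation in question is at most \(\|\Pi v(Y)\|\,\|\Pi v(X^{\ast})\|\). It remains to show \(\|\Pi v\|^2\leq3\) for \(v=v(\diag(\xi_1,\ldots,\xi_n))\), where \(\sum\xi_i=0\) and \(h=n^{-1}\sum|\xi_i|^2\leq1/120\).

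Let \(v_k\) be the component of \(v\) of degree \(2k\). For \(R>0\) we have \(\sum_kR^k\|v_k\|^2=\prod_i(1+R|\xi_i|^2)^2\leq e^{2Rnh}\). The choice \(R=e^4\) yields
\begin{equation}\label{High}
\sum_{k>n/4}\|\Pi v_k\|^2\leq\exp(-n+2e^4nh)\leq1.
\end{equation}

For the low degrees, let \(\partial_i^a\) be the adjoint of left multiplication by \(\psi_i^a\), and put
\[E_{ij}=\sum_a\psi_i^a\partial_j^a,\qquad Q_{ab}=\sum_i\psi_i^a\psi_i^b.\]
On vectors of degree \(2k\) we have
\[\sum_{i,j}E_{ij}E_{ij}=2k+2\sum_{a<b}Q_{ab}Q_{ab}^{\ast},\qquad\sum_{i,j}E_{ij}E_{ji}\geq2kn-2k(2k-1).\]
The identity follows from the anticommutation relations. For the inequality, regard the vectors as antisymmetric tensors in \((\C^n\otimes\C^4)^{\otimes2k}\). The operator is then \(2kn\) plus the sum, over all ordered pairs of distinct positions, of the unitary operators exchanging the two factors \(\C^n\). An invariant vector \(u\) satisfies \(E_{ij}u=E_{ji}u\), so both operators agree on \(u\). If \(u\) has degree \(2k\leq n/2\), this gives
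\[\sum_{a<b}\|Q_{ab}^{\ast}u\|^2\geq k(n-2k)\|u\|^2\geq\frac{kn}{2}\|u\|^2.\]
The six operators \(Q_{ab}\) commute with each other and with the orthogonal group, so the inequality can be iterated. For \(z=(z_{ab})\in\C^6\) write
\[p(z)=\Big\langle\exp\sum_{a<b}z_{ab}Q_{ab},\,v\Big\rangle=\sum_\gamma p_\gamma z^\gamma.\]
Since \(\langle Q^\gamma,\Pi v\rangle=\gamma!\,p_\gamma\), we obtain \(\|\Pi v_k\|^2\leq(2/n)^k\sum_{|\gamma|=k}\gamma!\,|p_\gamma|^2\). Hence
\begin{equation}\label{Low}
\sum_{k\leq n/4}\|\Pi v_k\|^2\leq\frac{1}{\pi^6}\int_{\C^6}\left|p\left(\sqrt{2/n}\,z\right)\right|^2e^{-|z|^2}dz.
\end{equation}
Both vectors in the definition of \(p\) factorize over \(i\), so that
\[p(z)=\prod_{i=1}^n\left(1+l_i+|\xi_i|^2(z_{12}z_{34}-z_{13}z_{24}+z_{14}z_{23})\right),\qquad l_i=\overline{\xi_i}z_{12}+\xi_iz_{34}.\]
With \(y=|\xi_i||z|\) we have \(|l_i|\leq\sqrt2\,y\), and the quadratic term has modulus at most \(y^2/2\). For \(y\leq1\) the squared modulus of the \(i\)-th factor is at most \(1+2\re l_i+5y^2\), and for \(y\geq1\) its modulus is at most \(e^{\sqrt2y}\). In both cases the modulus is at most \(\exp(\re l_i+3y^2)\). As \(\sum l_i=0\), we get \(|p(z)|\leq\exp(3nh|z|^2)\). Thus (\ref{Low}) is at most \((1-12h)^{-6}<2\), which together with (\ref{High}) proves the lemma.
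\end{proof}

\begin{lemma}\label{Small}
Let \(M,N\) be diagonal matrices of size \(n\) with diagonal entries in \(\C^+\) and \(\C^-\), respectively. Let \(\alpha,\beta\) be their eigenvalue distributions and \((\sigma,\omega)\) the saddle point. Suppose that
\[X=(M-\omega)(M-\sigma)^{-1},\qquad Y=(N-\sigma)(N-\omega)^{-1}\]
satisfy \(\|X\|\,\|Y\|\leq1/400\). Then
\[\E\exp\left\{\tfrac12\left|\im\left(\Tr\log(M-UNU^{\ast})-n\Lambda(\alpha,\beta)\right)\right|\right\}\leq9,\qquad\left|\im\left(\mathcal{L}(M,N)-n\Lambda(\alpha,\beta)\right)\right|\leq\frac{\pi}{2}.\]
\end{lemma}

\begin{proof}
Put \(p(w)=\det(1-wXUYU^{\ast})\). By (\ref{Centre}) the matrices \(X,Y\) are traceless, so Lemma \ref{Moment} gives \(\E|p(w)|^2\leq3\) for \(|w|=e\).

The map \(t\mapsto(t-\omega)/(t-\sigma)\) sends \(\C^+\) onto a disc containing the origin. For \(0\leq w\leq1\) there is therefore a diagonal matrix \(M_w\) with spectrum in \(\C^+\) and \((M_w-\omega)(M_w-\sigma)^{-1}=wX\). We have \(M_0=\omega\), \(M_1=M\) and
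\[(M_w-\sigma)(1-wXUYU^{\ast})(\omega-UNU^{\ast})=(\omega-\sigma)(M_w-UNU^{\ast}).\]
The matrix \(M_w-UNU^{\ast}\) has a positive definite imaginary part. Consequently \(p\) has no zeros on \([0,1]\), and
\begin{equation}\label{Branch}
\Tr\log(M_w-UNU^{\ast})-\Tr\log(M_w-\sigma)-\Tr\log(\omega-N)+n\log(\omega-\sigma)
\end{equation}
is the continuous logarithm of \(p\) which vanishes at \(w=0\).

We bound its imaginary part at \(w=1\) by Backlund's argument (see \cite{Titchmarsh}, Section 9.4). If \(\re p\) has \(j\) zeros on \([0,1]\), this imaginary part has modulus at most \(\pi(j+\frac12)\). Jensen's formula for the polynomial \(\frac12(p(w)+\overline{p(\bar w)})\) shows that \(e^{2j}\) is at most the mean of \(|p|^2\) on \(|w|=e\). So \(\E e^{2j}\leq3\), and the first claim follows.

If the first term of (\ref{Branch}) is replaced by \(\mathcal{L}(M_w,N)\), we obtain the continuous logarithm of \(\E p(w)=1+\sum_{k\geq1}c_kw^k\) which vanishes at \(w=0\). From \(\sum_{k\geq1}|c_k|^2e^{2k}\leq2\) we get \(|\E p(w)-1|^2\leq2/(e^2-1)<1\) on \([0,1]\), and the second claim follows.
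\end{proof}

We now introduce the hybrid model, which is the setting of the last two lemmas. Let \(n=\ell+m\) with \(\ell\geq1\) and \(\epsilon=\ell/n\leq10^{-8}\). Let \(A\) and \(B_0\) be real diagonal matrices of sizes \(n\) and \(\ell\), and put \(\mu=\mu_A\boxplus\mu_{B_0}\). Let \(W\) be any Hermitian matrix of size \(n\), with diagonal blocks \(W_{11}\), \(W_{22}\) of sizes \(\ell\), \(m\), and put
\[S(z)=z-W_{22}-W_{21}(z-W_{11})^{-1}W_{12}.\]
Then \(\im S(z)\geq\im z\) on \(\C^+\). Take a tracial von Neumann algebra containing \(M_m(\C)\) and a self-adjoint element \(b\) with distribution \(\mu_{B_0}\) which is free from \(M_m(\C)\). This algebra has the form \(M_m(\C)\otimes\mathcal{N}\). Hence \(W+\diag(0,b)\) belongs to \(M_n(\C)\otimes\mathcal{N}\). We denote its spectral measure, normalized to have mass \(n\), by \(\lambda_W\). For \(z\in\C^+\) we have
\begin{equation}\label{Schur}
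\int\log(z-t)\,d\lambda_W(t)=\Tr\log(z-W_{11})+m\,\tau(\log(S(z)-b)).
\end{equation}
Indeed, the derivatives agree by block inversion, and both sides are \(n\log z+o(1)\) as \(z\to i\infty\). If \(x\in\mathbb{R}\) is not an eigenvalue of \(W_{11}\), Theorem \ref{Known}(b) gives
\begin{equation}\label{Inertia}
\lambda_W(x,\infty)=N_{W_{11}}(x)+m\,(\mu_{A'}\boxplus\mu_{B_0})(x,\infty),\qquad A'=x-S(x).
\end{equation}

Fix \(z\in\C^+\) and put \(\delta=\frac12\im z\). Let \(\alpha\) and \(\beta\) be the eigenvalue distributions of \(M=z-i\delta-A\) and of \(B_0-i\delta\), and let \((\sigma_0,\omega_0)\) be their saddle point. We write
\[s=-\im\sigma_0\geq\delta,\qquad v=\im\omega_0\geq\delta,\qquad F=\omega_0-\sigma_0.\]
By Lemma \ref{Saddle}(c) we have \(\Lambda(\alpha,\beta)=\int\log(z-t)\,d\mu(t)\) and \(G_\mu(z)=1/F\). In particular,
\begin{equation}\label{Mass}
K(z):=n\int\frac{(\im z)^2}{|z-t|^2}\,d\mu(t)=\frac{2n\delta(s+v)}{|F|^2}.
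\end{equation}
For \(\sigma\in\C^-\) the matrix \(N_\sigma=\diag(B_0-i\delta,\sigma I_m)\) has the eigenvalue distribution \(\beta_\sigma\), which consists of \(\epsilon\beta\) and an atom of mass \(1-\epsilon\) at \(\sigma\). We compare the holomorphic functions
\[D(\sigma)=\Tr\log\left(z-W-\diag(0,(\sigma+i\delta)I_m)\right),\qquad D_0(\sigma)=n\Lambda(\alpha,\beta_\sigma).\]
Let \(\Delta^-_\varrho=\{\sigma:|\sigma-\sigma_0|\leq\varrho|\sigma-\overline{\sigma_0}|\}\), let \(\Delta^+_\varrho\) be the corresponding disc around \(\omega_0\), and put
\[R=D-D_0,\qquad T(z)=\max_{\Delta^-_{1/10}}|\im R|.\]

\begin{lemma}\label{Step}
(a) For \(\sigma\in\Delta^-_{1/5}\) the pair \(M,N_\sigma\) satisfies the hypothesis of Lemma \ref{Small}.

(b) There is an absolute constant \(c_0\in(0,1)\) such that \(T(z)\leq c_0K(z)\) implies
\[\left|\int\arg(z-t)\,d(\lambda_W-n\mu)(t)\right|\leq T(z).\]
\end{lemma}

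\begin{proof}
Let \((\tilde\sigma,\tilde\omega)\) be the saddle point of \((\alpha,\beta_\sigma)\), which is holomorphic in \(\sigma\in\C^-\). Since \(G_{\beta_{\sigma_0}}(\omega_0)=1/F\), it equals \((\sigma_0,\omega_0)\) for \(\sigma=\sigma_0\). By the Schwarz-Pick lemma, \(\tilde\sigma\) and \(\tilde\omega\) map \(\Delta^-_\varrho\) into \(\Delta^-_\varrho\) and \(\Delta^+_\varrho\), and \(f_\beta\) maps \(\Delta^+_\varrho\) into \(\Delta^-_\varrho\). For \(\sigma\in\Delta^-_{1/5}\) we thus have
\[|\sigma-\sigma_0|\leq s/2,\qquad|\tilde\sigma-\sigma_0|\leq s/2,\qquad|\tilde\omega-\omega_0|\leq v/2.\]
As \(|F|\geq s+v\), both \(|\tilde\omega-\sigma|\) and \(|\tilde\omega-\tilde\sigma|\) lie between \(|F|/2\) and \(3|F|/2\).

(a) By (\ref{Centre}) we have \(\|X\|^2\leq3v/s\). The entries of \(Y\) are values of \(y(t)=(t-\tilde\sigma)/(t-\tilde\omega)\), which has mean zero with respect to \(\beta_\sigma\). Therefore
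\begin{align*}
\|Y\|^2\leq\int|y(t)-y(\sigma)|^2d\beta_\sigma(t)&=\epsilon\left|\frac{\tilde\omega-\tilde\sigma}{\tilde\omega-\sigma}\right|^2\int\left|\frac{\sigma-t}{\tilde\omega-t}\right|^2d\beta(t)\\
&\leq36\epsilon\int\frac{(|\sigma_0-t|+s/2)^2}{|\omega_0-t|^2}\,d\beta(t)\leq81\epsilon\,\frac{s}{v}.
\end{align*}
In the last step we used (\ref{Centre}) and \(\int|\omega_0-t|^{-2}d\beta(t)\leq|\im G_\beta(\omega_0)|/v\leq1/(sv)\). Hence \(\|X\|^2\|Y\|^2\leq243\epsilon<400^{-2}\).

(b) For \(0\leq u\leq1\) we follow a saddle point of
\[\Psi_u(\sigma,\omega)=D_0(\sigma)+uR(\sigma)+m\int\log(\omega-t)\,d\beta(t)-m\log(\omega-\sigma).\]
Since \(\Lambda\) is a critical value, we have \(D_0'(\sigma)=-m/(\tilde\omega-\sigma)\). The saddle point equations are therefore
\[\sigma=f_\beta(\omega),\qquad\omega=g_u(\sigma):=\sigma+\left(\frac{1}{\tilde\omega(\sigma)-\sigma}-\frac{uR'(\sigma)}{m}\right)^{-1}.\]
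Write \(T=T(z)\), \(K=K(z)\) and \(\theta=\delta/s+\delta/v\). On \(\Delta^-_{1/20}\) the gradient estimate for harmonic functions gives \(|R'|\leq CT/s\). By (\ref{Mass}) we have \(|F|/(ns)\leq2/K\), so that \(|(\tilde\omega-\sigma)R'/m|\leq CT/K\leq1/2\) if \(c_0\) is small. Thus \(g_u\) is holomorphic on this disc, and there
\begin{equation}\label{Perturb}
|g_u-\tilde\omega|\leq\frac{CT|F|^2}{ns}=\frac{2CT}{K}\,\theta v.
\end{equation}

The self-map \(\phi=\tilde\omega\circ f_\beta\) of \(\C^+\) fixes \(\omega_0\). Since \(\im\tilde\omega\geq\delta\) and \(\im f_\beta\leq-\delta\), the Schwarz-Pick lemma gives
\[\kappa:=|\phi'(\omega_0)|\leq\frac{v-\delta}{s}\cdot\frac{s-\delta}{v}\leq1-\frac{\theta}{2}.\]
In the coordinate \(\zeta=(\omega-\omega_0)/(\omega-\overline{\omega_0})\), the same lemma bounds the modulus of \(\phi\) by \(|\zeta|(|\zeta|+\kappa)/(1+\kappa|\zeta|)\). It follows that \(|\omega-\phi(\omega)|\geq c\theta v\) on the boundary of \(\Delta^+_{1/20}\). If \(c_0\) is small, (\ref{Perturb}) and Rouch\'e's theorem show that \(\omega-g_u(f_\beta(\omega))\) has exactly one zero \(\omega_u\) in this disc. This zero is simple and hence smooth in \(u\). With \(\sigma_u=f_\beta(\omega_u)\in\Delta^-_{1/20}\) we obtain
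\begin{equation}\label{Envelope}
\Psi_1(\sigma_1,\omega_1)-\Psi_0(\sigma_0,\omega_0)=\int_0^1R(\sigma_u)\,du.
\end{equation}

It remains to identify the two values. Substitution gives \(\Psi_0(\sigma_0,\omega_0)=n\Lambda(\alpha,\beta)\). As in (\ref{Schur}), we have
\[D(\sigma)=\Tr\log(z-W_{11})+m\int\log(t-\sigma)\,d\alpha'(t),\]
where \(\alpha'\) is the eigenvalue distribution of \(S(z)-i\delta\). By Lemma \ref{Saddle}(b), (c) and by (\ref{Schur}),
\[\Psi_1(\sigma_1,\omega_1)=\Tr\log(z-W_{11})+m\Lambda(\alpha',\beta)=\int\log(z-t)\,d\lambda_W(t).\]
The claim follows by taking imaginary parts in (\ref{Envelope}).
\end{proof}

We pass to the real axis by a variant of Pleijel's inequality.

\begin{lemma}\label{Count}
Let \(\mu(\{x\})=0\) and \(0<k<n\). There are points \(z_1,\ldots,z_4\in\C^+\), not depending on \(W\), such that \(\max_jT(z_j)\leq c_0k/3\) implies
\[|\lambda_W(x,\infty)-n\mu(x,\infty)|\leq Ck.\]
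\end{lemma}

\begin{proof}
The function \(\eta\mapsto K(x+i\eta)\) increases continuously from \(0\) to \(n\). Choose \(\eta\) with \(K(x+i\eta)=k\), and put
\[z_1=x+i\eta,\qquad z_2=x+2i\eta,\qquad z_3=x-\eta+i\eta,\qquad z_4=x+\eta+i\eta.\]
Then \(K(z_j)\geq k/3\). By Lemma \ref{Step}(b), the functions \(a_j(t)=\arg(z_j-t)\) satisfy \(|\int a_j\,d(\lambda_W-n\mu)|\leq k\). With \(y=(t-x)/\eta\), the functions \(a_j-\pi/2\) are the arctangents of \(y\), \(y/2\), \(y+1\) and \(y-1\). Hence
\[\frac{c}{1+y^2}\leq a_3-a_4\leq\frac{C}{1+y^2},\qquad\left|\pi1_{(x,\infty)}-(2a_1-a_2)\right|\leq\frac{C}{1+y^2}.\]
The integral of \(1/(1+y^2)\) with respect to \(n\mu\) is \(k\). By the first pair of inequalities, its integral with respect to \(\lambda_W\) is at most \(Ck\). The last inequality now gives the claim.
\end{proof}

\section{Main Results}

We begin with sums, from which the other results will be derived.

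\begin{theorem}[Sums]\label{Sums}
There are absolute constants \(c,C>0\) with the following property. Let \(n\geq2\), let \(A,B\) be Hermitian (respectively real symmetric) matrices of size \(n\), and let \(U\) be Haar unitary (respectively Haar orthogonal). Put \(H=A+UBU^{\ast}\) and \(P(z)=\E\det(z-H)\). Then
\begin{equation}\label{Main}
\E\exp\{cn\,d(\mu_H,\mu_A\boxplus\mu_B)\}\leq n^C,\qquad d(\mu_P,\mu_A\boxplus\mu_B)\leq\frac{C\log n}{n}.
\end{equation}
In particular, (\ref{Intro}) holds.
\end{theorem}

\begin{proof}
Put \(L=10^8\) and suppose first that \(n\geq L\). Let \(\ell=\lfloor n/L\rfloor\) and \(m=n-\ell\), so that \(m\leq(1-\frac{1}{2L})n\). We may assume that \(A\) and \(B=\diag(B_0,B')\) are diagonal, where \(B_0\) carries the eigenvalues of \(B\) numbered \(L,2L,\ldots,\ell L\) in increasing order. If \(j\) eigenvalues of \(B\) are at most \(x\), then \(\lfloor j/L\rfloor\) of them belong to \(B_0\), and \(|\lfloor j/L\rfloor-j\ell/n|\leq1\). Hence
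\begin{equation}\label{Sample}
d(\mu_{B_0},\mu_B)\leq1/\ell\leq C/n,\qquad d(\mu_{B'},\mu_B)\leq1/m\leq C/n.
\end{equation}

\emph{The eigenvalues.} We use the hybrid model with \(W=U^{\ast}AU+\diag(B_0,0)\). Then \(D(\sigma)=\Tr\log(M-UN_\sigma U^{\ast})\), so Lemmas \ref{Step}(a) and \ref{Small} give \(\E\exp(\frac12|\im R(\sigma)|)\leq9\) on \(\Delta^-_{1/5}\). By the Poisson formula, \(T(z)\) is at most three times an average of \(|\im R|\) over the boundary of that disc. Jensen's inequality yields
\[\E e^{T(z)/6}\leq9\qquad\text{for every }z\in\C^+.\]
For all but countably many \(x\), the point \(x\) is not an atom of \(\mu\) and is almost surely not an eigenvalue of \(W_{11}\). For such \(x\), Lemma \ref{Count} gives
\begin{equation}\label{Tail}
\mathbb{P}\left(|\lambda_W(x,\infty)-n\mu(x,\infty)|>Ck\right)\leq36e^{-c_0k/18},\qquad k>0,
\end{equation}
the case \(k\geq n\) being trivial.

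Let \(V\) be an independent Haar matrix of size \(m\). As \(U\diag(I,V)\) is again a Haar matrix, we may replace \(H\) by \(W+\diag(0,VB'V^{\ast})\). With \(A'=x-S(x)\) and \(H'=A'+VB'V^{\ast}\), the law of inertia gives \(N_H(x)=N_{W_{11}}(x)+N_{H'}(x)\). Combining this with (\ref{Inertia}), (\ref{Sample}) and Theorem \ref{Known}(a), we find
\begin{align}\nonumber
|N_H(x)-n(\mu_A\boxplus\mu_B)(x,\infty)|\leq{}&|N_{H'}(x)-m(\mu_{A'}\boxplus\mu_{B'})(x,\infty)|\\ \label{Recursion}
&+|\lambda_W(x,\infty)-n\mu(x,\infty)|+C.
\end{align}
By (\ref{Tail}) we can fix an absolute constant \(c_1>0\) such that \(\E\exp\{c_1|\lambda_W(x,\infty)-n\mu(x,\infty)|\}\leq C\). For every \(n\) put
\[\Theta_n=\sup_{A,B,x}\E\exp\left\{c_1|N_H(x)-n(\mu_A\boxplus\mu_B)(x,\infty)|\right\}.\]
The matrix \(A'\) is Hermitian, real in the real case, and independent of \(V\). We exponentiate (\ref{Recursion}) and integrate first over \(V\) and then over \(U\). The excluded values of \(x\) are covered by right continuity, so we obtain \(\Theta_n\leq C\Theta_m\). For \(n<L\) we have \(\Theta_n\leq e^{c_1L}\), and this range is reached after at most \(2L\log n\) steps. Thus
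\begin{equation}\label{Pointwise}
\Theta_n\leq n^C,\qquad n\geq2.
\end{equation}
The same bound holds for left limits in \(x\). By monotonicity, \(n\,d(\mu_H,\mu_A\boxplus\mu_B)\) exceeds by at most one the largest discrepancy at, or immediately to the left of, the quantiles of \(\mu_A\boxplus\mu_B\) of orders \(j/n\), \(0<j<n\). Summing at most \(2n\) exponential moments gives the first inequality in (\ref{Main}).

\emph{The zeros.} Again let \(n\geq L\). By Theorem \ref{Known}(c), (d) we can write
\[q(z,w):=\E\det\left(z-A-U\diag(B_0,wI_m)U^{\ast}\right)=\det(z-W-wJ),\]
now with a deterministic matrix \(W\). The part of \(q\) of degree \(n\) is \(z^\ell(z-w)^m\), so we may take \(J=\diag(0,I_m)\). For this \(W\) we have \(D(\sigma)=\mathcal{L}(M,N_\sigma)\), because both sides are the sum of the logarithms of the zeros of \(\zeta\mapsto q(z-\zeta,\sigma+i\delta)\). Lemmas \ref{Step}(a) and \ref{Small} give \(T(z)\leq\pi/2\) for all \(z\). By Lemma \ref{Count} with \(k=3\pi/(2c_0)\), or trivially if this number is at least \(n\), we get
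\begin{equation}\label{Deterministic}
|\lambda_W(x,\infty)-n\mu(x,\infty)|\leq C
\end{equation}
whenever \(\mu(\{x\})=0\). Next we claim that
\begin{equation}\label{Factor}
P(z)=\det(z-W_{11})\,\E\det(S(z)-VB'V^{\ast}),\qquad z\in\C^+.
\end{equation}
For any Hermitian \(W\), formula (\ref{Pairing}) shows that the right-hand side is a linear functional, depending only on \(B'\), of the polynomial
\[w\mapsto\det(z-W_{11})\det(S(z)-w)=\det(z-W-wJ).\]
For the random matrix \(W\) of the first part, this polynomial has the mean \(q(z,\cdot)\) and the functional has the mean \(P(z)\). This proves (\ref{Factor}).

Consequently \(\mathcal{L}(z-A,B)\) and \(\Tr\log(z-W_{11})+\mathcal{L}(S(z),B')\) are continuous logarithms of \(P\) on \(\C^+\). They coincide, since both are \(n\log z+o(1)\) as \(z\to i\infty\). Now let \(z\to x\), where \(x\) is neither a zero of \(P\) nor an eigenvalue of \(W_{11}\). Remark \ref{Log} gives
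\[N_P(x)=N_{W_{11}}(x)+N_{\tilde P}(x),\]
where \(\tilde P\) is the average characteristic polynomial of \(A'+VB'V^{\ast}\) and \(A'=x-S(x)\). So (\ref{Recursion}) holds with \(P,\tilde P\) in place of \(H,H'\). By (\ref{Deterministic}) and right continuity, the supremum of the discrepancy in size \(n\) exceeds that in size \(m\) by at most \(C\). Iteration completes the proof.
\end{proof}

\begin{remark}\label{Sharp}
The order \((\log n)/n\) in (\ref{Intro}) is optimal in both cases. Let \(A,B\) be independent GOE or GUE matrices with the standard semicircle law as limit. Let \(\rho\) be the semicircle law of variance two, \(G=G_\rho\), and \(I\) a compact interval in the interior of its support. By Lemma \ref{Saddle}, after a shift of the variables, \(\int\log(z-t)\,d(\mu_A\boxplus\mu_B)(t)\) is the unique critical value of
\[\int\log(\omega_1-t)\,d\mu_A(t)+\int\log(\omega_2-t)\,d\mu_B(t)-\log(\omega_1+\omega_2-z).\]
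For the limiting measures the saddle point is \(\omega_1=\omega_2=z-G(z)\), and the Hessian has the determinant \(-G^4(1-2G^2)/(1-G^2)^2\). For \(\re z\in I\) and \(0<\im z\leq1\), the point \(z-G(z)\) stays in a compact subset of \(\C^+\) and the determinant stays away from zero. On compact subsets of \(\C^+\) the two integrals differ from their limits by \(O(1/n)\) in probability. By the implicit function theorem the same is true for the critical value. Letting \(\im z\to0\), we get
\[\sup_{x\in I}|(\mu_A\boxplus\mu_B)(x,\infty)-\rho(x,\infty)|=O(1/n)\]
in probability. On the other hand, \(H\) is again a GOE or GUE matrix. For a suitable \(I\) we therefore have \(\sup_{x\in I}|N_H(x)-n\rho(x,\infty)|\geq c\log n\) with probability tending to one (\cite{BLZ}, see also \cite{CFLW}). By Fubini's theorem there are deterministic \(A,B\) with \(d(\mu_H,\mu_A\boxplus\mu_B)\geq c(\log n)/n\) with probability tending to one.
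\end{remark}

Since the constants do not depend on the matrices, Theorem \ref{Sums} may be applied to a different pair at every point \(x\). This reduces products to sums.

\begin{theorem}[Products]\label{Products}
Let \(n\geq2\) and \(r\geq1\). Let \(D_1,\ldots,D_r\) be arbitrary complex (respectively real) matrices of size \(n\), and let \(U_1,\ldots,U_r\) be independent Haar unitary (respectively Haar orthogonal) matrices. Put
\[Y_r=U_rD_r\cdots U_1D_1,\qquad P(z)=\E\det(z-Y_r^{\ast}Y_r),\qquad\rho=\mu_{D_1^{\ast}D_1}\boxtimes\cdots\boxtimes\mu_{D_r^{\ast}D_r}.\]
Then the zeros of \(P\) are nonnegative, and with absolute constants \(c,C>0\) we have
\[\E\exp\{cn\,d(\mu_{Y_r^{\ast}Y_r},\rho)\}\leq n^{Cr},\qquad d(\mu_P,\rho)\leq\frac{Cr\log n}{n}.\]
\end{theorem}

\begin{proof}
Consider first \(H=A^{1/2}UBU^{\ast}A^{1/2}\) with \(A>0\) and \(B\geq0\). The law of inertia, for matrices and for free operators, gives
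\[N_H(x)=N_{-xA^{-1}+UBU^{\ast}}(0),\qquad(\mu_A\boxtimes\mu_B)(x,\infty)=(\mu_{-xA^{-1}}\boxplus\mu_B)(0,\infty).\]
So (\ref{Pointwise}) and the argument with quantiles give \(\E\exp\{cn\,d(\mu_H,\mu_A\boxtimes\mu_B)\}\leq n^C\). The average characteristic polynomial of \(H\) is
\begin{equation}\label{Bilinear}
Q(z)=\det A\;\E\det(zA^{-1}-UBU^{\ast})=\sum_{k=0}^n(-1)^k\binom{n}{k}^{-1}e_k(A)e_k(B)z^{n-k}.
\end{equation}
Its zeros \(x_j\) are real by Theorem \ref{Known}(c), and they are nonnegative because the coefficients alternate. Comparing at infinity, we find \(\sum_j\log(z-x_j)=\log\det A+\mathcal{L}(zA^{-1},B)\) on \(\C^+\). Let \(z\to x\) with \(Q(x)\neq0\). By Remark \ref{Log}, \(N_Q(x)\) is the number of positive zeros of the average characteristic polynomial of \(-xA^{-1}+UBU^{\ast}\). Thus (\ref{Main}) gives \(d(\mu_Q,\mu_A\boxtimes\mu_B)\leq C(\log n)/n\). Both bounds extend to singular \(A\geq0\) by approximation and Fatou's lemma, since \(d\) is lower semicontinuous under weak convergence.

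Now put \(H_r=D_r^{\ast}D_r\) and \(H_j=D_j^{\ast}U_j^{\ast}H_{j+1}U_jD_j\), so that \(H_1=Y_r^{\ast}Y_r\). By Theorem \ref{Known}(a),
\[d(\mu_{H_1},\rho)\leq\sum_{j=1}^{r-1}d\left(\mu_{H_j},\mu_{D_j^{\ast}D_j}\boxtimes\mu_{H_{j+1}}\right).\]
Conditionally on \(U_{j+1},\ldots,U_r\), the \(j\)-th term is covered by the case above, with \(A=D_jD_j^{\ast}\) and \(B=H_{j+1}\). Integrating successively over \(U_1,U_2,\ldots\) proves the first claim. By the bilinearity of (\ref{Bilinear}), the average characteristic polynomial of \(H_j\) is obtained by taking for \(B\) the diagonal matrix of the zeros of the average characteristic polynomial of \(H_{j+1}\). The same telescoping sum therefore proves the second claim.
\end{proof}

Finally we return to the model of the introduction. The Fuss-Catalan distribution of order \(r\) is \(\pi_r=\pi_1^{\boxtimes r}\), where \(\pi_1\) is the Marchenko-Pastur distribution. By \cite{Neuschel} it is given explicitly by
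\[\pi_r(x,\infty)=\frac{1}{\pi}\left((r+1)\varphi-r\,\frac{\sin(r+1)\varphi}{\sin r\varphi}\sin\varphi\right),\qquad x=\frac{(\sin(r+1)\varphi)^{r+1}}{\sin\varphi\,(\sin r\varphi)^r},\]
for \(0<\varphi<\frac{\pi}{r+1}\).

\begin{theorem}[Ginibre matrices]\label{Ginibre}
Let \(n\geq2\), \(r\geq1\), \(\nu_0=0\) and \(\nu_1,\ldots,\nu_r\in\mathbb{N}_0\). Let \(X_j\) be independent matrices of sizes \((n+\nu_j)\times(n+\nu_{j-1})\) with independent standard Gaussian entries, either all real or all complex. Put \(H=n^{-r}Y_r^{\ast}Y_r\) with \(Y_r=X_r\cdots X_1\), and \(P(z)=\E\det(z-H)\). Then, with absolute constants and for all \(t\geq0\),
\[\mathbb{P}\Big(n\,d(\mu_H,\pi_r)>\sum_j\nu_j+Cr\log n+t\Big)\leq e^{-ct},\qquad n\,d(\mu_P,\pi_r)\leq\sum_j\nu_j+Cr\log n.\]
\end{theorem}

\begin{proof}
We may assume that \(n\) is large. First let \(r=1\) and \(\nu_1=0\). Regard \(X_1\) as the top block of a Gaussian matrix \(Z\) of size \(N\times n\) with \(N=n^4\). The polar decomposition of \(Z\) gives \(X_1=V(Z^{\ast}Z)^{1/2}\), where \(V\) is independent of \(Z^{\ast}Z\) and distributed as the \(n\times n\) corner of a Haar matrix of size \(N\). We apply Theorem \ref{Products} in size \(N\) to two projections of rank \(n\). With \(p=n/N\), their free multiplicative convolution consists of an atom of mass \(1-p\) at the origin and a continuous part (see \cite{VDN}). After normalization and dilation by \(1/p\), this part has the density
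\[\frac{1}{2\pi(1-py)}\sqrt{\frac{4(1-p)-y}{y}},\qquad0<y<4(1-p),\]
so its distance from \(\pi_1\) is \(O(p)\). The atom accounts exactly for the \(N-n\) trivial eigenvalues and zeros. Hence both bounds of Theorem \ref{Products} hold for \(p^{-1}V^{\ast}V\), with \(r=1\) and \(\rho=\pi_1\).

Outside an event of probability at most \(Ce^{-cn^2}\), all eigenvalues of \(Z^{\ast}Z\) are \(N(1+O(1/n))\), by the standard bounds for Gaussian singular values. A dilation by \(1+O(1/n)\) moves \(\pi_1\) by \(O(1/n)\) in the distance \(d\). Since \(d\leq1\), we obtain \(\E\exp\{cn\,d(\mu_H,\pi_1)\}\leq n^C\).

The average characteristic polynomial of \(X_1^{\ast}X_1\) arises by (\ref{Bilinear}) from those of \(V^{\ast}V\) and \(Z^{\ast}Z\). The latter is a multiple of the Laguerre polynomial \(L_n^{(N-n)}\), whose zeros are \(N(1+O(1/n))\) by Gershgorin's theorem for its Jacobi matrix. Theorem \ref{Products} and the same dilation argument give \(n\,d(\mu_P,\pi_1)\leq C\log n\).

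Increasing \(\nu_1\) by one changes both counting functions by at most one. For the eigenvalues this is a perturbation of rank one, and the zeros of \(L_n^{(\nu)}\) and \(L_n^{(\nu+1)}\) interlace. This settles the case \(r=1\).

For general \(r\), successive polar decompositions show that \(Y_r^{\ast}Y_r\) is distributed as \((R_r\cdots R_1)^{\ast}R_r\cdots R_1\). Here the \(R_j\) are the square roots of independent Wishart matrices of size \(n\) with \(n+\nu_j\) degrees of freedom. Their laws are invariant under conjugation, so Theorem \ref{Products} applies conditionally on their eigenvalues. Theorem \ref{Known}(a), the case \(r=1\) and Markov's inequality give the first claim. By (\ref{Bilinear}), the polynomial \(P\) is unchanged if the eigenvalues of each \(R_j^2\) are replaced by the zeros of \(L_n^{(\nu_j)}\). The second claim then follows in the same way.
\end{proof}

\begin{remark}
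Integration by parts turns (\ref{Intro}) into a local law. With probability at least \(1-e^{-ct}\) we have, simultaneously for all \(z\in\C^+\),
\[\left|G_{\mu_H}(z)-G_{\mu_A\boxplus\mu_B}(z)\right|\leq\frac{\pi(C\log n+t)}{n\im z}.\]
Our results concern counting functions only. They do not exclude \(O(\log n)\) outliers and say nothing about eigenvectors. We do not claim that the linear dependence on \(r\), or the logarithm in the bounds for the zeros, is optimal, and the constants produced by the proof are very large.
\end{remark}

\end{document}
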